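\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ham}{\mathrm{Ham}}
\newcommand{\eps}{\varepsilon}

\title{R\'enyi and pointwise mixing time bounds for Gibbs sampling from
log-smooth log-concave distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random-scan Gibbs sampler mixes rapidly in total variation and in relative
entropy on log-smooth, strongly log-concave distributions on $\R^n$. We
determine its mixing time in the stronger R\'enyi divergences. For condition
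number $\kappa$ and an $M$-warm start, the worst-case number of steps needed to
reach error $\eps$ in any fixed order $q\geq2$ is
$\Theta\big(n\log M+\kappa n\log\frac{\log M}{\eps}\big)$. The spectral gap
gives only $O\big(\kappa n\log\frac{M}{\eps}\big)$. If the sampler is stopped at
a time determined by the sequence of selected coordinates, then
$O\big(\kappa^2n\log^3n\,\log\frac{q\log M}{\eps}\big)$ steps suffice in
expectation. In that case the warm start can be replaced by a single point, and
the output density is within a factor $1\pm\eps$ of the target outside a
negligible tail. We show that the factor $\kappa^2n$ is necessary when
$n\geq\kappa^3\log\kappa$.
\end{abstract}

\section{Introduction}

A sampling algorithm is given an unnormalized density on $\R^n$ and must return
a random point whose law is close to the corresponding distribution $\pi$. How
the output may be used depends on how closeness is measured. An error of
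$\gamma$ in total variation says nothing about events of probability much smaller
than $\gamma$. The R\'enyi divergences
\[
R_q(\rho)=\frac{1}{q-1}\log\int\Big(\frac{d\rho}{d\pi}\Big)^q d\pi,\qquad q>1,
\]
do control rare events. They are the standard guarantee when a sample is to be
released privately \cite{mironov} or used as the warm start of another algorithm
\cite{altschuler-chewi}. They dominate the more familiar errors:
$2d_{TV}(\rho,\pi)^2\leq\KL(\rho\,\|\,\pi)\leq R_q(\rho)$, and
$R_2=\log(1+\chi^2)$.

We consider targets $\pi\propto e^{-f}$, where $f$ is $\mu$-strongly convex with
$L$-Lipschitz gradient, and we set $\kappa=L/\mu$. For this class, R\'enyi bounds
are available for Langevin dynamics \cite{vempala-wibisono}, the proximal sampler
\cite{ccsw}, and kinetic samplers \cite{lu-luo}. Our subject is the Gibbs sampler
\cite{geman}, which repeatedly picks a uniformly random coordinate and redraws it
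from its conditional law under $\pi$. We call the sequence of picked coordinates
the \emph{scan}.

On convex bodies, polynomial mixing bounds for this chain were found by Laddha
and Vempala \cite{laddha-vempala} and by Narayanan and Srivastava
\cite{narayanan-srivastava}, and were recently improved by Kook and Vempala
\cite{kook-vempala}. For the class above, Wadia \cite[Theorem 1.1]{wadia} proved
by a conductance argument that
\begin{equation}
C\kappa^2n^{7.5}\log^2n\,\max\Big\{1,\frac1n\log\frac{2M}{\gamma}\Big\}
\log\frac{2M}{\gamma}
\label{eq:wadia}
\end{equation}
steps reach total variation error $\gamma$ from an $M$-warm start. Ascolani,
Lavenant, and Zanella \cite{alz} showed that each step contracts relative entropy
by a factor $1-1/(\kappa n)$. This gives total variation error $\gamma$ in
$O(\kappa n\log\frac{\log M}{\gamma})$ steps, and the rate is of the optimal
order. Later work treats isoperimetric hypotheses \cite{goyal} and non-uniform
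scans \cite{power}.

Entropy contraction does not bound $R_q$. The best R\'enyi bound we know of comes
from the spectral gap $1/(\kappa n)$ of \cite{alz}, which gives $R_2\leq\eps$
after
\begin{equation}
O\Big(\kappa n\log\frac{M}{\eps}\Big)
\label{eq:gap-bound}
\end{equation}
steps. The usual Gaussian initialization has $M=\kappa^{n/2}$, so that
\eqref{eq:gap-bound} is quadratic in $n$. From a point mass it gives nothing.

Our main result improves on both \eqref{eq:wadia} and \eqref{eq:gap-bound}. Write
$\pi^t$ for the law of the $t$th iterate. A \emph{scan stopping time} is an
almost surely finite random time $\tau$ such that the event $\{\tau=t\}$ is
determined by the first $t$ picked coordinates. Such a rule never looks at the
iterates. We write $\pi^\tau$ for the law of the iterate at time $\tau$.

\begin{theorem}\label{thm:main}
Let $n\geq2$, and let $\pi\propto e^{-f}$ on $\R^n$, where $f$ is $\mu$-strongly
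convex with $L$-Lipschitz gradient. Let $\kappa=L/\mu$, $q\geq2$, $M\geq3$, and
$\eps\in(0,1/2)$. Put
\[
S_M=\big\{x\in\R^n:\ \kappa^{n/2}e^{f(x)-\min f}\leq M\big\}.
\]
\begin{enumerate}
\item[(a)] If $\pi^0$ is $M$-warm, then $R_q(\pi^t)\leq\eps$ whenever
\begin{equation}
t\geq(q-1)\Big(2n\log M+8\kappa n\log\frac{\log M}{\eps}\Big).
\label{eq:main-a}
\end{equation}
\item[(b)] There is a scan stopping time $\tau$, defined in terms of
$n,\kappa,q,M,\eps$ only, such that for a universal constant $C$,
\begin{equation}
\E\tau\leq C\kappa^2n\log^3n\,\log\frac{q\log M}{\eps},
\label{eq:main-b}
\end{equation}
and the following holds. If $\pi^0$ is $M$-warm, or is any distribution on $S_M$
(for instance a point mass), then
\[
R_q(\pi^\tau)\leq\eps\qquad\text{and}\qquad
\Big|\frac{\pi^\tau(y)}{\pi(y)}-1\Big|\leq\eps\quad\text{for almost every }y\in S_M.
\]
Both conclusions also hold conditionally on the scan.
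\end{enumerate}
\end{theorem}

With $q=2$ and $\eps=2\gamma^2$, either part strengthens the conclusion of
\cite{wadia} and replaces $n^{7.5}$ by $n$, up to logarithms. Compared with
\eqref{eq:gap-bound}, part (a) removes $\kappa$ from the term $\log M$, and part
(b) replaces $\log M$ by $\log\log M$. For $M=\kappa^{n/2}$, the cost of reaching
$R_2\leq\eps$ falls from $O^\star(\kappa n^2)$ to
\[
O^\star\big(n\min\{\kappa^2,\ \kappa+n\}\big),
\]
where $O^\star$ hides logarithmic factors. Up to such factors, the saving is at
least $\sqrt n$ for every $\kappa$, and it is $n$ when $\kappa=O(1)$ or
$\kappa\geq n$. We claim no improvement over \cite{alz} for total variation from
a warm start.

Since relative entropy decays on the time scale $\kappa n$, the $\kappa^2$ in
\eqref{eq:main-b} may look wasteful. In fact, part (a) is optimal up to constants
for each fixed $q$, and in high dimension part (b) is optimal up to logarithms.

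\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ for which the following hold.
\begin{enumerate}
\item[(a)] Let $n,\kappa\geq2$, $M\geq3$, and $\eps\leq c$. There is a Gaussian
target with condition number $\kappa$ such that, if $R_2(\pi^t)\leq\eps$ for all
$M$-warm starts, then
$t\geq c\big(n\log M+\kappa n\log\frac{\log M}{\eps}\big)$.
\item[(b)] Let $\kappa\geq C$ and $n\geq\kappa^3\log\kappa$. There are a target
with condition number at most $\kappa$ and an $M$-warm start with
$\log M\leq Cn^4$ such that every scan stopping time with $R_2(\pi^\tau)\leq n$
satisfies $\Prob(\tau>c\kappa^2n)\geq1/2$.
\end{enumerate}
\end{theorem}

For the example in Theorem \ref{thm:lower}(b), the bound \eqref{eq:main-b} at
constant $q$ and $\eps$ is $O(\kappa^2n\log^4n)$.

The usual route to a $\log\log M$ bound in R\'enyi divergence is
hypercontractivity. No power of the Gibbs kernel is hypercontractive, because
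with positive probability some coordinate has not yet been picked. We show that
hypercontractivity does hold once the scan is fixed. Let $P_i$ be the kernel that
redraws coordinate $i$. For a word $\sigma=(i_1,\dots,i_t)$, put
$P_\sigma=P_{i_1}\cdots P_{i_t}$.

\begin{definition}[Covering words and their load]
A word is \emph{covering} if it contains every index in $[n]$. For a word
$\sigma$ of length $2^J$ and $0\leq j<J$, cut $\sigma$ into consecutive pieces of
length $2^j$. Let $r_j$ be the largest number of times that one index occurs in
one piece. The \emph{load} of $\sigma$ is
$\Lambda(\sigma)=\sum_{j=0}^{J-1}\sqrt{r_j}$.
\end{definition}

\begin{lemma}\label{lem:hyper}
Let $\pi$ be as in Theorem \ref{thm:main}, let $\sigma$ be a covering word of
length $2^J$, and let $K\geq6\kappa^2\Lambda(\sigma)^2$. If $p>1$ and
$q-1=(1+1/K)(p-1)$, then
\[
\|P_\sigma g\|_{L^q(\pi)}\leq\|g\|_{L^p(\pi)}\qquad\text{for all }g\in L^p(\pi).
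\]
\end{lemma}

The closest earlier work is \cite{alz}, from which we take the idea of moving
along one component of a triangular transport map. There, all $n$ such moves
start from one measure. Here the measure changes along the scan. We control the
resulting error by the dyadic argument of Rademacher and Menshov, whose matrix
counterpart, triangular truncation, is familiar from cyclic coordinate descent
\cite{sun-hong}. For spin systems of bounded degree, entropy contraction along a
fixed scan was proved by different means in \cite{blanca-rafid}.

Section \ref{sec:upper} proves Theorem \ref{thm:main} assuming Lemma
\ref{lem:hyper}, which is proved in Section \ref{sec:hyper}. Section
\ref{sec:lower} proves Theorem \ref{thm:lower}, and we close with a discussion.

\section{Preliminaries}

We use the same letter for a distribution and its Lebesgue density, and write
$\nu(g)=\int g\,d\nu$. The Euclidean norm is $|\cdot|$ and the norm of $L^p(\pi)$
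is $\|\cdot\|_p$. Superscripts count iterations and subscripts denote components.
The vector $x_{-i}$ is $x$ with its $i$th component deleted, and $e_i$ is the
$i$th unit vector. A distribution $\rho$ is \emph{$M$-warm} if
$\rho(A)\leq M\pi(A)$ for every measurable $A$.

Acting on functions, $P_i$ is conditional expectation under $\pi$ given $x_{-i}$.
It is therefore self-adjoint in $L^2(\pi)$ and a contraction on every $L^p(\pi)$.
By dominated convergence, it maps bounded continuous functions to bounded
continuous functions. The Gibbs kernel is $P=\frac1n\sum_iP_i$. (For the lazy
chain used in \cite{wadia}, the same proofs give Theorem \ref{thm:main} with the
times doubled.) Given that the scan begins with a word $\sigma$ of length $t$,
the $t$th iterate has law $\pi^0P_\sigma$. If $\pi^0=g\pi$, this law has density
$P_{\bar\sigma}g$ relative to $\pi$, where $\bar\sigma$ is $\sigma$ reversed.
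Reversal preserves both the covering property and the load.

Comparing a potential with its two quadratic bounds at the minimizer gives the
following estimate, in which $\omega=\int_\R e^{-u^2/2}du$.

\begin{fact}\label{fact:density}
If $U:\R^k\to\R$ is $\mu$-strongly convex with $L$-Lipschitz gradient, then
\[
\Big(\frac{\sqrt\mu}{\omega}\Big)^ke^{-(U(x)-\min U)}
\leq\frac{e^{-U(x)}}{\int e^{-U}}
\leq\Big(\frac{\sqrt L}{\omega}\Big)^ke^{-(U(x)-\min U)}.
\]
\end{fact}

We will use three standard inequalities. By Cauchy--Schwarz, for every set $A$ of
positive measure,
\begin{equation}
R_2(\rho)\geq\log\frac{\rho(A)^2}{\pi(A)}.
\label{eq:test-set}
\end{equation}
The variational formula for relative entropy gives
\begin{equation}
\nu(\Phi)\leq\KL(\nu\,\|\,\rho)+\log\rho(e^\Phi).
\label{eq:dv}
\end{equation}
If $\rho$ is $\mu$-strongly log-concave, Talagrand's inequality
\cite{otto-villani} bounds the quadratic Wasserstein distance:
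\begin{equation}
W_2(\nu,\rho)^2\leq\frac2\mu\KL(\nu\,\|\,\rho).
\label{eq:talagrand}
\end{equation}

The next two results are needed only for Theorem \ref{thm:main}(a). With
$X\sim\pi$, define
\[
\mathcal E(g)=\sum_{i=1}^n\E\,\Var\big(g(X)\mid X_{-i}\big)
=\sum_{i=1}^n\big(\|g\|_2^2-\|P_ig\|_2^2\big).
\]

\begin{theorem}[Ascolani, Lavenant, and Zanella \cite{alz}]\label{thm:alz}
For every $\pi$ as in Theorem \ref{thm:main} and every $g\in L^2(\pi)$, we have
$\Var_\pi(g)\leq\kappa\,\mathcal E(g)$.
\end{theorem}

Let $Y=X+\sqrt\eta\,Z$, where $Z$ is an independent standard Gaussian vector. The
\emph{proximal sampler} with step $\eta$ is the $\pi$-reversible kernel $Q$ that
draws $Y$ given $X$, and then a new $X$ given $Y$.

\begin{theorem}[{Chen, Chewi, Salim, and Wibisono \cite[Theorem 3]{ccsw}}]
\label{thm:ccsw}
If $\pi$ is $\mu$-strongly log-concave, then
$R_2(\rho Q)\leq R_2(\rho)/(1+\mu\eta)$ for every distribution $\rho$.
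\end{theorem}

\section{Upper bounding the mixing time}\label{sec:upper}

\subsection{Deterministic times}

We first show that the spectral gap underestimates the progress made on
concentrated functions. The lemma is a spectral profile bound in the spirit of
\cite{gmt}. Comparing Dirichlet forms by conditioning on a Gaussian observation
is a device from stochastic localization \cite{chen-eldan}.

\begin{lemma}\label{lem:profile}
For every bounded $g\geq0$ with $\|g\|_1>0$,
\[
\mathcal E(g)\geq\frac12\|g\|_2^2
\bigg(1-\Big(\frac{\|g\|_1^2}{\|g\|_2^2}\Big)^{1/(4\kappa)}\bigg).
\]
\end{lemma}

\begin{proof}
Normalize so that $\|g\|_1=1$, and take $\eta=1/L$. Given $Y=y$, the point $X$
has potential $f(x)+\frac L2|x-y|^2$, whose condition number is at most $2$.
Apply Theorem \ref{thm:alz} to this conditional law and average over $Y$. Since
further conditioning can only lower an expected conditional variance,
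\[
\|g\|_2^2-\pi(g\,Qg)=\E\,\Var(g(X)\mid Y)
\leq2\sum_i\E\,\Var(g(X)\mid X_{-i},Y)\leq2\mathcal E(g).
\]
Theorem \ref{thm:ccsw} gives $\|Qg\|_2\leq\|g\|_2^{\kappa/(\kappa+1)}$. As
$\|g\|_2\geq1$, it follows that
\[
\pi(g\,Qg)\leq\|g\|_2\|Qg\|_2\leq\big(\|g\|_2^2\big)^{1-1/(2\kappa+2)}
\leq\big(\|g\|_2^2\big)^{1-1/(4\kappa)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $g=d\pi^t/d\pi$, so that $g\leq M$, and put $W_t=\|g\|_q^q$. Two applications
of Jensen's inequality give
\[
W_{t+1}\leq\frac1n\sum_i\|P_ig\|_q^q\leq\frac1n\sum_i\|P_i(g^{q/2})\|_2^2
=W_t-\frac1n\mathcal E(g^{q/2}).
\]
A third, under the measure $g\pi$, gives
$\|g^{q/2}\|_1\leq W_t^{(q/2-1)/(q-1)}$. Hence
$\|g^{q/2}\|_1^2/\|g^{q/2}\|_2^2\leq W_t^{-1/(q-1)}$. With $a=1/(4\kappa(q-1))$,
Lemma \ref{lem:profile} yields
\[
W_{t+1}\leq W_t\Big(1-\frac{1-W_t^{-a}}{2n}\Big).
\]
Raising this to the power $a$ and using $(1-u)^a\leq1-au$, we obtain
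\[
W_{t+1}^a-1\leq\Big(1-\frac a{2n}\Big)(W_t^a-1).
\]
Now $W_t^a=\exp(R_q(\pi^t)/(4\kappa))$ and $R_q(\pi^0)\leq\log M$. Since
$u\leq e^u-1\leq ue^u$,
\[
R_q(\pi^t)\leq4\kappa\big(M^{1/(4\kappa)}-1\big)e^{-at/(2n)}
\leq\exp\Big(\frac{\log M}{4\kappa}-\frac{t}{8\kappa n(q-1)}\Big)\log M.
\]
The right side is at most $\eps$ under \eqref{eq:main-a}.
\end{proof}

\subsection{Scan stopping times}

A covering word turns a point mass into a warm start.

\begin{lemma}\label{lem:cold}
If $\sigma$ is covering and $x\in S_M$, then $P_\sigma(x,\cdot)$ is $M$-warm.
\end{lemma}

\begin{proof}
Let $A=A_1\times\dots\times A_n$ be a box, and run the word $\bar\sigma$ from any
point $y$. The final point lies in $A$ exactly when, for each $i$, the value
drawn at the last update of coordinate $i$ lies in $A_i$. By Fact
\ref{fact:density}, every draw has conditional density at most $\sqrt L/\omega$
given the past. Hence $P_{\bar\sigma}(y,A)\leq(\sqrt L/\omega)^n\vol(A)$. For
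bounded continuous $h\geq0$, this gives
\[
\int_AP_\sigma h\,d\pi=\int h(y)P_{\bar\sigma}(y,A)\,d\pi(y)
\leq(\sqrt L/\omega)^n\vol(A)\,\pi(h).
\]
The function $P_\sigma h$ is continuous. Shrinking $A$ to $x$, we get
$\pi(x)P_\sigma h(x)\leq(\sqrt L/\omega)^n\pi(h)$. The lower bound on $\pi(x)$ in
Fact \ref{fact:density} now gives $P_\sigma h(x)\leq M\pi(h)$.
\end{proof}

Let $b=2^J$ be the smallest power of two that is at least $n\log(4n)$. We cut the
scan into consecutive \emph{blocks} of length $b$.

\begin{lemma}\label{lem:regular}
There is a universal constant $C_0$ such that, with probability at least $1/2$, a
block is covering and has load at most $C_0\log n$.
\end{lemma}

\begin{proof}
A block fails to be covering with probability at most $ne^{-b/n}\leq1/4$. A union
bound over indices, pieces, and sets of $r$ positions in a piece gives
\[
\Prob(r_j\geq r)\leq nb\,\frac{(2^j/n)^r}{r!}.
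\]
Let $J_0=\lfloor\log_2n\rfloor$. If $j=J_0-l$ with $l\geq1$, then
$2^j/n\leq2^{-l}$, and we take $r=\lceil11(\log_2n)/l\rceil$. If $J_0\leq j<J$,
then $2^j/n\leq\log(4n)\leq3\log n$, and we take $r=\lceil20\log n\rceil$ and use
$r!\geq(r/e)^r$. In both cases $(2^j/n)^r/r!\leq n^{-11}$.

Since $J\leq b\leq n^4$, these exceptional events have total probability at most
$n^{-2}\leq1/4$. Outside them, the load is at most
\[
\sum_{l=1}^{J_0}\sqrt{\frac{11\log_2n}{l}}+(J-J_0)\sqrt{20\log n}=O(\log n),
\]
because $J-J_0\leq\log_2(4\log(4n))$.
\end{proof}

We call a block with these two properties \emph{regular}.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Put
\[
K=6C_0^2\kappa^2\log^2n,\qquad
N=\Big\lceil2K\log\frac{2q\log M}{\eps}\Big\rceil,
\]
and note that $K\geq1$. Let $\tau$ be the time at which the $(2N+2)$th regular
block ends. The blocks are independent, so $\E\tau\leq4(N+1)b$ by Lemma
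\ref{lem:regular}. This proves \eqref{eq:main-b}.

We claim that if $\sigma$ is a concatenation of blocks, at least $N+1$ of them
regular, and if $\rho$ is $M$-warm or is supported in $S_M$, then
\begin{equation}
R_q(\rho P_\sigma)\leq\eps/2.
\label{eq:half}
\end{equation}
At the end of the first regular block, the law has a density $g\leq M$ relative
to $\pi$. This follows from the invariance of $\pi$ if $\rho$ is $M$-warm, and
from Lemma \ref{lem:cold} otherwise. Define exponents by
$p_j-1=(q-1)(1+1/K)^{j-N}$ for $0\leq j\leq N$. By Lemma \ref{lem:hyper}, applied
to reversed blocks, the $j$th of the next $N$ regular blocks acts on densities as
a contraction from $L^{p_{j-1}}$ to $L^{p_j}$. All other blocks contract every
$L^p$. The final density thus has $L^q$ norm at most
$\|g\|_{p_0}\leq M^{p_0-1}$, and so
\[
R_q(\rho P_\sigma)\leq q(1+1/K)^{-N}\log M\leq qe^{-N/(2K)}\log M\leq\eps/2.
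\]

Now let $\sigma$ be the scan up to time $\tau$. Then \eqref{eq:half} is the
R\'enyi bound conditional on the scan. For the pointwise bound, write
$\sigma=\sigma'\sigma''$, where each part consists of whole blocks, $N+1$ of them
regular. Take $A\subseteq S_M$ with $\pi(A)>0$. Let $u$ and $v$ be the densities,
relative to $\pi$, of $\pi^0P_{\sigma'}$ and of
$\pi(\cdot\mid A)P_{\bar\sigma''}$. Then $v=P_{\sigma''}\mathbf 1_A/\pi(A)$. By
\eqref{eq:half} and $R_2\leq R_q$, both $\|u-1\|_2^2$ and $\|v-1\|_2^2$ are at
most $e^{\eps/2}-1\leq\eps$. Therefore
\[
\Big|\frac{\pi^0P_\sigma(A)}{\pi(A)}-1\Big|=|\pi(uv)-1|
=\big|\pi\big((u-1)(v-1)\big)\big|\leq\eps.
\]
Since $A$ is arbitrary, this is the pointwise bound conditional on the scan.

Finally, $\pi^\tau$ is a mixture of the laws $\pi^0P_\sigma$. Both bounds pass to
mixtures, the first because $e^{(q-1)R_q}$ is convex.
\end{proof}

\section{Hypercontractivity}\label{sec:hyper}

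The proof of Lemma \ref{lem:hyper} has two parts. We first prove an entropy
inequality for sequences of measures that change one coordinate at a time. We
then pass to norms, using the duality between entropy inequalities and
inequalities of Brascamp--Lieb type \cite{carlen-cordero}. Throughout this
section, $\sigma=(i_1,\dots,i_b)$ is any covering word of length $b=2^J$, and
$\Lambda=\Lambda(\sigma)\geq1$.

\subsection{Entropy along a scan}

Call a function \emph{tame} if it is continuous and lies between two positive
constants. Products of tame functions are tame, and so are their images under
$P_i$. A probability measure $\nu=u\pi$ is tame if $u$ is. For such a measure,
put
\[
H(\nu)=\KL(\nu\,\|\,\pi),\qquad
H_i(\nu)=\KL(\nu\,\|\,\nu P_i)=\nu\Big(\log\frac{u}{P_iu}\Big).
\]
Thus $H_i(\nu)$ is the $\nu$-average of the relative entropy of
$\nu(\cdot\mid x_{-i})$ with respect to $\pi(\cdot\mid x_{-i})$. The difference
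$H(\nu)-H_i(\nu)$ depends only on the law of $x_{-i}$ under $\nu$.

\begin{lemma}\label{lem:path}
Let $\nu_0,\dots,\nu_b$ be tame. Suppose that, for each $k\geq1$, the vector
$x_{-i_k}$ has the same law under $\nu_{k-1}$ and $\nu_k$. Put
$c_k=H_{i_k}(\nu_k)$ and $d_k=H_{i_k}(\nu_{k-1})$. Then
\[
H(\nu_0)\leq6\kappa^2\Lambda^2\sum_{k=1}^b(c_k+d_k).
\]
\end{lemma}

\begin{proof}
Let $k(i)$ be the position of the first occurrence of $i$ in $\sigma$. Relabel
the coordinates so that $k(1)<\dots<k(n)$.

\paragraph{Step 1: a coupling.}
Draw $Y^0\sim\nu_0$. To obtain $Y^k$ from $Y^{k-1}$, apply to coordinate $i_k$
the increasing map that carries $\nu_{k-1}(\cdot\mid x_{-i_k})$ to
$\nu_k(\cdot\mid x_{-i_k})$. Then $Y^k\sim\nu_k$, and
$Y^k-Y^{k-1}=\Delta_ke_{i_k}$ for a scalar $\Delta_k$. The increasing map is
optimal for $W_2$. The triangle inequality through $\pi(\cdot\mid x_{-i_k})$ and
\eqref{eq:talagrand} therefore give
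\begin{equation}
\E\Delta_k^2\leq\frac4\mu(c_k+d_k).
\label{eq:increments}
\end{equation}

\paragraph{Step 2: a triangular map.}
Let $T$ be the Knothe--Rosenblatt map from $\nu_0$ to $\pi$, built from the last
coordinate to the first. That is, $T_i$ depends only on $x_i,\dots,x_n$, and as a
function of $x_i$ it is the increasing map from $\nu_0(x_i\mid x_{i+1},\dots,x_n)$
to $\pi(\cdot\mid T_{i+1},\dots,T_n)$.

All marginal densities of $\nu_0$ and $\pi$ are continuous and, by Fact
\ref{fact:density}, lie between two Gaussian functions. Hence $T_i$ is a $C^1$
increasing bijection in $x_i$, and $\partial_iT_i$ is the ratio of the two
conditional densities. Moreover, $|\log\partial_iT_i(x)|$ is at most a multiple
of $1+|x|^2+|T(x)|^2$, so all expectations below are finite.

Multiplying the $n$ ratios gives $\prod_i\partial_iT_i(x)=\nu_0(x)/\pi(T(x))$.
With $V=T(Y^0)-Y^0$, strong convexity then yields
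\begin{align}
H(\nu_0)&=\E\Big[\sum_i\log\partial_iT_i(Y^0)+f(Y^0)-f(Y^0+V)\Big]\nonumber\\
&\leq\E\Big[\sum_i\log\partial_iT_i(Y^0)-\langle\nabla f(Y^0),V\rangle
-\frac\mu2|V|^2\Big].
\label{eq:knothe}
\end{align}

\paragraph{Step 3: the first update of each coordinate.}
Fix $i$, let $\theta=1/(2\kappa)$, and define
\[
\Phi(x)=f(x)-f\big(x+\theta(T_i(x)-x_i)e_i\big)
+\log\big(1-\theta+\theta\,\partial_iT_i(x)\big).
\]
The change of variable $x_i\mapsto(1-\theta)x_i+\theta T_i(x)$ shows that
$P_ie^\Phi=1$. Apply \eqref{eq:dv} with $\nu=\nu_{k(i)-1}$ and $\rho=\nu P_i$ to
get $\E\,\Phi(Y^{k(i)-1})\leq d_{k(i)}$. On the other hand, smoothness of $f$ and
concavity of the logarithm give
\[
\Phi\geq-\theta(T_i-x_i)\partial_if-\frac{L\theta^2}2(T_i-x_i)^2
+\theta\log\partial_iT_i.
\]
None of the coordinates $i,\dots,n$ is updated before time $k(i)$. The functions
$T_i-x_i$ and $\partial_iT_i$ therefore take the same values at $Y^{k(i)-1}$ as
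at $Y^0$. Dividing by $\theta$, we find
\[
\E\log\partial_iT_i(Y^0)\leq2\kappa\,d_{k(i)}
+\E\Big[\partial_if(Y^{k(i)-1})V_i+\frac\mu4V_i^2\Big].
\]
Insert this in \eqref{eq:knothe}. With
$G_i=\partial_if(Y^{k(i)-1})-\partial_if(Y^0)$, the result is
\begin{equation}
H(\nu_0)\leq2\kappa\sum_kd_k+\E\Big[\langle G,V\rangle-\frac\mu4|V|^2\Big]
\leq2\kappa\sum_kd_k+\frac1\mu\E|G|^2.
\label{eq:with-error}
\end{equation}

\paragraph{Step 4: the error term.}
Since $k(i)-1<2^J$, its binary expansion splits $(0,k(i)-1]$ into dyadic
intervals, at most one of each length $2^j$ with $j<J$. Accordingly
$G=\sum_{j<J}G^{(j)}$, where $G^{(j)}_i$ is either zero or the $i$th component of
$\nabla f(Y^{l+2^j})-\nabla f(Y^l)$ for some multiple $l<b$ of $2^j$. Summing over
all such $l$,
\[
|G^{(j)}|^2\leq\sum_l|\nabla f(Y^{l+2^j})-\nabla f(Y^l)|^2
\leq L^2\sum_l|Y^{l+2^j}-Y^l|^2\leq L^2r_j\sum_k\Delta_k^2.
\]
The last step is Cauchy--Schwarz, as a coordinate moves at most $r_j$ times in
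one piece. By the triangle inequality, $|G|^2\leq L^2\Lambda^2\sum_k\Delta_k^2$.
With \eqref{eq:increments} and \eqref{eq:with-error}, we conclude that
\[
H(\nu_0)\leq(2\kappa+4\kappa^2\Lambda^2)\sum_k(c_k+d_k).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:hyper}}

\begin{proof}
The hypotheses are invariant under reversal, so we may prove the bound for
$P_{\bar\sigma}$. Let $q'=q/(q-1)$. By duality and positivity, it suffices to
show that
\begin{equation}
Z:=\pi(g\,P_\sigma h)\leq\|g\|_p\|h\|_{q'}
\label{eq:bilinear}
\end{equation}
for $g,h\geq0$. By approximation we may take $g$ and $h$ to be tame.

Set $g_0=g$ and $g_k=P_{i_k}g_{k-1}$. Set $h_b=h$ and $h_{k-1}=P_{i_k}h_k$.
Neither $g_k$ nor $h_{k-1}$ depends on $x_{i_k}$, so
\[
P_{i_k}(g_kh_k)=g_kh_{k-1}=P_{i_k}(g_{k-1}h_{k-1}).
\]
It follows that the measures $\nu_k=Z^{-1}g_kh_k\,\pi$ are tame probability
measures satisfying the hypothesis of Lemma \ref{lem:path}. It also follows that
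\[
c_k=\nu_k\Big(\log\frac{h_k}{h_{k-1}}\Big)
=\nu_k(\log h_k)-\nu_{k-1}(\log h_{k-1}).
\]
Write $\mathsf C=\sum_kc_k$ and $\mathsf D=\sum_kd_k$. Summing the last identity,
and using $H(\nu_0)=\nu_0(\log g)+\nu_0(\log h_0)-\log Z$, we obtain
\[
\log Z=\nu_0(\log g)+\nu_b(\log h)-H(\nu_0)-\mathsf C.
\]
Since $H(\nu_k)-c_k=H(\nu_{k-1})-d_k$, we have
$H(\nu_b)=H(\nu_0)+\mathsf C-\mathsf D$. Now apply \eqref{eq:dv}, with
$\rho=\pi$, to $p\log g$ and to $q'\log h$:
\[
\log\frac{Z}{\|g\|_p\|h\|_{q'}}
\leq\frac{H(\nu_0)}p+\frac{H(\nu_b)}{q'}-H(\nu_0)-\mathsf C
=\Big(\frac1p-\frac1q\Big)H(\nu_0)-\frac{\mathsf C}q-\frac{\mathsf D}{q'}.
\]
Lemma \ref{lem:path} gives $H(\nu_0)\leq K(\mathsf C+\mathsf D)$, and
\[
K\Big(\frac1p-\frac1q\Big)=\frac{p-1}{pq}\leq\min\Big\{\frac1q,\frac1{q'}\Big\}.
\]
This proves \eqref{eq:bilinear}.
\end{proof}

\section{Lower bounding the mixing time}\label{sec:lower}

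\subsection{Deterministic times}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Let $u=n^{-1/2}(1,\dots,1)$. Take $\pi$ to be the centered Gaussian with
precision matrix $\Theta=I-(1-1/\kappa)uu^\top$. We test two starting
distributions.

First let $A$ be a half-space $\{x_1\geq s\}$ of measure $1/M$, and let
$\pi^0=\pi(\cdot\mid A)$. The chain stays in $A$ until coordinate $1$ is picked,
so $\pi^t(A)\geq(1-1/n)^t\geq e^{-2t/n}$. By \eqref{eq:test-set},
$\eps\geq\log M-4t/n$. Hence $t\geq\frac18n\log M$.

Next let $\zeta(x)=\langle u,x\rangle/\sqrt\kappa$, which is standard normal
under $\pi$. An update of coordinate $i$ has mean
$x-e_i(\Theta x)_i/\Theta_{ii}$, and all diagonal entries of $\Theta$ equal
$\Theta_{11}\geq1/2$. Thus $P\zeta=\lambda\zeta$, where
$\lambda=1-1/(\kappa n\Theta_{11})\geq e^{-4/(\kappa n)}$. Let
$\pi^0=\pi(\cdot\mid\zeta\geq s')$, where $\pi(\zeta\geq s')=1/M$. Since
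$M\geq3$, we have $s'\geq c'\sqrt{\log M}$ for a universal $c'>0$. Applying
\eqref{eq:dv} to multiples of $\zeta$ gives
\[
\eps\geq\KL(\pi^t\,\|\,\pi)\geq\tfrac12\pi^t(\zeta)^2
\geq\tfrac12c'^2e^{-8t/(\kappa n)}\log M.
\]
For $\eps$ below a universal constant, this forces
$t\geq\frac1{16}\kappa n\log\frac{\log M}{\eps}$. Averaging the two lower bounds
completes the proof.
\end{proof}

\subsection{A target that anticipates the scan}

A bad update order can slow coordinate descent by a polynomial factor
\cite{sun-ye}. We build one target for which most scans are bad somewhere in
space. About $\kappa$ of the coordinates are \emph{working} coordinates, and the
others store a codeword that predicts the order in which the working coordinates
will be picked. Where the prediction is correct, the sampler can follow nearly
flat coordinate segments and keep $f$ far above its minimum. This behavior is
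rare, but $\pi$ gives the region so little mass that $R_2$ remains large.

Fix the universal constants
\[
B=(800\cdot201)^2,\qquad\ell=2B,\qquad L_0=\ell+3.
\]
Choose an integer $m$ of the same parity as $n$ with
$\kappa/(2L_0)\leq m\leq\kappa/L_0$. Taking $C$ large in Theorem
\ref{thm:lower}, we may assume that $m$ exceeds any given universal constant. In
this section, put
\[
d=\frac{n-m}2\geq\frac n4,\qquad N=\Big\lfloor\frac{m^3}{100}\Big\rfloor,\qquad
t_0=\Big\lfloor\frac{m^2n}{1000}\Big\rfloor.
\]
We write points as $x=(\xi,z,z')\in\R^m\times\R^d\times\R^d$. The first $m$
coordinates are the working ones.

\subsubsection{Walks on the cube}

A \emph{walk} $w$ consists of a vertex $\xi^0\in\{0,1\}^m$ and indices
$w_1,\dots,w_N\in[m]$. Its $k$th vertex $\xi^k$ is $\xi^{k-1}$ with bit $w_k$
flipped. We write $\Ham$ for Hamming distance.

\begin{definition}[Admissible walks]
A walk is \emph{admissible} if every $\xi^k$ has at least $m/4$ ones, and
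\[
\Ham(\xi^k,\xi^l)\geq\tfrac12\min\{|k-l|,\lfloor m/100\rfloor\}
\qquad\text{whenever }|k-l|\geq32.
\]
\end{definition}

\begin{fact}\label{fact:admissible}
A uniformly random walk is admissible with probability at least $9/10$.
\end{fact}

\begin{proof}
Each $\xi^k$ is uniform. By Hoeffding's inequality, the first condition fails
with probability at most $m^3e^{-m/8}$.

For the second, fix $k,l$ with $l-k\geq32$. Put
$u=\min\{l-k,\lfloor m/100\rfloor\}$ and $h_j=\Ham(\xi^k,\xi^j)$ for $j\geq k$.
Given the past, $h_j$ decreases by one with probability $h_j/m$, and otherwise
increases by one. If $h_l<u/2$, then $h_j\leq2u$ for $l-u\leq j\leq l$, and at
least $u/4$ of these last $u$ steps are decreases. A union bound over their
positions gives
\[
\Prob(h_l<u/2)\leq2^u(2u/m)^{u/4}=(32u/m)^{u/4}\leq(1024/m)^8.
\]
Here we used that $(32u/m)^{u/4}$ is decreasing on $32\leq u\leq m/100$. There
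are at most $m^6$ pairs $k,l$, so the total failure probability is $O(m^{-2})$.
\end{proof}

To each vertex $\xi^k$ of an admissible walk we attach a slope $p^k\in\R^m$:
\[
\delta^k_i=\min\Big\{1,\ \frac1m\min_{j:\,w_j=i}|k-j|\Big\},\qquad
p^k_i=\begin{cases}200\,\delta^k_i&\text{if }\xi^k_i=1,\\
-\delta^k_i&\text{if }\xi^k_i=0.\end{cases}
\]
An empty minimum is $+\infty$. The slope vanishes in the coordinate just flipped:
$p^k_{w_k}=0$ for $k\geq1$.

\begin{fact}\label{fact:slopes}
For an admissible walk and $0\leq k,l\leq N$, the following hold.
\begin{enumerate}
\item[(i)] If $\xi\in\{0,1\}^m$ and $h=\Ham(\xi,\xi^l)$, then
$\langle p^l,\xi-\xi^l\rangle\leq-h(h-1)/(4m)$.
\item[(ii)] If $h=\Ham(\xi^k,\xi^l)$, then
$|p^k-p^l|^2\leq B\,(h(h-1)+1)/m$.
\item[(iii)] $\sum_ip^l_i\geq m$.
\end{enumerate}
\end{fact}

\begin{proof}
At most $2j+1$ indices are flipped within distance $j$ of time $l$. The $r$th
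smallest of the numbers $\delta^l_i$ is therefore at least $(r-1)/(2m)$, and any
$h$ of them have sum at least $h(h-1)/(4m)$. Each bit $i$ in which $\xi$ and
$\xi^l$ differ contributes at most $-\delta^l_i$ to the inner product, which
proves (i).

For (iii), $\xi^l$ has $h\geq m/4$ ones, so $h(h-1)\geq m^2/25$. The ones
contribute at least $2m$ to the sum, and the zeros contribute at least $-m$.

For (ii), each component of the slope lies in $[-1,200]$ and changes by at most
$200/m$ in one step. This includes the steps at which its bit flips, since then
$\delta^k_i=0$ and $\delta^{k-1}_i\leq1/m$. With $s=\min\{|k-l|,m\}$, we obtain
$|p^k-p^l|^2\leq201^2s^2/m$. Admissibility gives $s\leq400(h+1)$, and
$(h+1)^2\leq4(h(h-1)+1)$.
\end{proof}

\subsubsection{The potential}

There are $2^mm^N\leq e^{d/8}$ walks, because $d\geq\frac14m^3\log m$. By
Hoeffding's inequality, a Hamming ball of radius $d/4$ occupies at most a
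fraction $e^{-d/8}$ of $\{-1,1\}^d$. We can therefore greedily assign to the
admissible walks codewords $s^w\in\{-1,1\}^d$ at pairwise Hamming distance at
least $d/4$.

A \emph{label} is a pair $a=(w,k)$, where $w$ is admissible and $0\leq k\leq N$.
Using the vertices and slopes of $w$, define
\[
x^a=\Big(\xi^k,\ \frac{m\,s^w}{\sqrt d},\ \frac{m\,s^w}{\sqrt d}\Big)\in[-1,1]^n,
\qquad v^a=\Big(p^k,\ \frac{s^w}{\sqrt d},\ 0\Big).
\]
Note that $|v^a|^2\leq Bm$ and $m\leq\langle v^a,x^a\rangle\leq201m$. For any two
labels,
\begin{equation}
\langle v^{a'},x^a-x^{a'}\rangle+\frac1{2\ell}|v^a-v^{a'}|^2\leq\frac1{4m}.
\label{eq:interp}
\end{equation}
If the labels belong to the same walk, this follows from parts (i) and (ii) of
Fact \ref{fact:slopes}. Otherwise, the working coordinates contribute at most $0$
to the inner product by part (i), and the codewords contribute at most $-m/2$.
The second term is then at most $(201^2m+4)/(2\ell)\leq m/4$.

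Inequality \eqref{eq:interp} is an approximate form of the condition for smooth
convex interpolation \cite{thg}, and it suggests the following construction:
\begin{gather*}
\psi(y)=\max_a\Big\{\langle v^a,y-x^a\rangle+\frac{|v^a|^2}{2\ell}\Big\},\qquad
\phi(x)=\min_y\Big\{\psi(y)+\frac\ell2|x-y|^2\Big\},\\
F(x)=\phi(x)+\frac{|x|^2}{2m}+\frac12|z-z'|^2.
\end{gather*}
As the Moreau envelope of $\psi$, the function $\phi$ is convex and satisfies
$\phi\leq\psi$. Its gradient is $\ell$-Lipschitz and lies in the convex hull of
the $v^a$. Thus $F$ is $\frac1m$-strongly convex with $L_0$-Lipschitz gradient,
and its condition number is at most $L_0m\leq\kappa$.

Keeping a single term of the maximum gives the first inequality below. Taking
$y=x^a-v^a/\ell$ and using \eqref{eq:interp} gives the second:
\begin{equation}
\phi(x)\geq\langle v^a,x-x^a\rangle\quad\text{for all }x,\qquad
\phi(x^a)\leq\frac1{4m}.
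\label{eq:envelope}
\end{equation}
Let $\Gamma_i(x)=F(x)-\min_{u\in\R}F(x+ue_i)$ be the height of $x$ above the
minimum of $F$ on the $i$th coordinate line through $x$.

\begin{lemma}\label{lem:potential}
On $[-2,2]^n$ we have $F-\min F=O(n)$. For every label $a=(w,k)$:
\begin{enumerate}
\item[(i)] $F(x^a)-\min F\geq m^2/2$;
\item[(ii)] $\Gamma_{w_k}(x^a)\leq1/m$ if $k\geq1$;
\item[(iii)] $\Gamma_i(x^a)\leq8/n$ for every $i>m$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $[-2,2]^n$, both $\psi$ and the quadratic terms are at most $O(n)$. By
\eqref{eq:envelope}, for any label,
$\min F\geq-\frac m2|v^a|^2-\langle v^a,x^a\rangle\geq-O(m^2)$. Since
$m^2\leq n$, the first claim follows.

For (i), \eqref{eq:envelope} gives $F(x^a)\geq0$. Let $x^\circ$ have all working
coordinates equal to $-m$ and all others equal to zero. By Fact
\ref{fact:slopes}(iii), $\psi(x^\circ)\leq-m^2-m+m/4\leq-m^2$. Hence
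$F(x^\circ)\leq-m^2/2$.

For (ii), let $i=w_k$. Since $v^a_i=0$, \eqref{eq:envelope} shows that
$\phi\geq0$ on the $i$th coordinate line through $x^a$. Along this line, $\phi$
can therefore drop by at most $1/(4m)$. The quadratic terms can drop by at most
$1/(2m)$.

For (iii), $F$ is $1$-strongly convex in direction $e_i$. We have
$|\partial_i\phi|\leq1/\sqrt d$ everywhere, and $z=z'$ at $x^a$. Hence
$|\partial_iF(x^a)|\leq2/\sqrt d$, and $\Gamma_i(x^a)\leq2/d\leq8/n$.
\end{proof}

These estimates are stable under small displacements. Let $\Gamma$ denote either
$F-\min F$ or one of the $\Gamma_i$. Then $\Gamma\geq0$. Also
$\Gamma-\frac{L_0}2|\cdot|^2$ is concave, since a partial minimum of a convex
function is convex. Comparing its values at $x$, $2y-x$, and their midpoint $y$,
we get
\begin{equation}
\Gamma(x)\leq2\Gamma(y)+L_0|x-y|^2\qquad\text{for all }x,y.
\label{eq:stable}
\end{equation}

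\subsubsection{Proof of Theorem \ref{thm:lower}(b)}

\begin{proof}
Take $f=\beta F$ with $\beta=n^3$. This scaling does not change the condition
number. Let $\pi^0$ be uniform on $[-2,2]^n$. By Fact \ref{fact:density} and
Lemma \ref{lem:potential}, $\pi^0$ is $M$-warm with $\log M=O(n^4)$.

The successive working indices in the scan are independent and uniform on $[m]$.
Call a scan \emph{predictable} if both of the following hold:
\begin{itemize}
\item its first $N$ working indices are those of some admissible walk $w$;
\item at most $N$ working indices occur in its first $t_0$ steps.
\end{itemize}
The expected number of working indices in $t_0$ steps is at most $m^3/1000$. By
Fact \ref{fact:admissible} and Markov's inequality, the scan is predictable with
probability at least $4/5$.

Suppose that $\Prob(\tau\leq t_0)\geq1/2$. Then some predictable scan has
$\tau=t\leq t_0$. Let $\sigma=(i_1,\dots,i_t)$ be its first $t$ letters, and let
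$w$ be a corresponding walk. Since $\tau$ is a scan stopping time,
\begin{equation}
\pi^\tau\geq n^{-t}\,\pi^0P_\sigma.
\label{eq:one-scan}
\end{equation}
For $0\leq j\leq t$, let $k_j$ be the number of working indices among
$i_1,\dots,i_j$, and put $y^j=x^{(w,k_j)}$. The points $y^{j-1}$ and $y^j$ agree
outside coordinate $i_j$. By Lemma \ref{lem:potential},
\begin{equation}
\sum_{j=1}^t\Gamma_{i_j}(y^j)\leq\frac Nm+\frac{8t_0}n\leq\frac{m^2}{32}.
\label{eq:action}
\end{equation}

Let $A_j$ be the axis-parallel cube with center $y^j$ and side $2\beta^{-1/2}$.
On it, $\beta|x-y^j|^2\leq n$. The line in direction $e_{i_j}$ through any point
of $A_{j-1}$ meets $A_j$ in a segment of length $2\beta^{-1/2}$. By Fact
\ref{fact:density} and \eqref{eq:stable}, the conditional density on this segment
is at least
\[
\frac{\sqrt{\beta/m}}{\omega}\exp\big(-2\beta\,\Gamma_{i_j}(y^j)-L_0n\big).
\]
From anywhere in $A_{j-1}$, the $j$th update thus lands in $A_j$ with probability
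at least $\exp(-2\beta\,\Gamma_{i_j}(y^j)-O(n))$. We also have
$\pi^0(A_0)=e^{-O(n\log n)}$. Combining these bounds with \eqref{eq:one-scan},
\eqref{eq:action}, and $t\leq m^2n$ gives
\[
\pi^\tau(A_t)\geq\exp\big(-\beta m^2/16-O(m^2n^2)\big).
\]

On the other hand, Lemma \ref{lem:potential}(i) and \eqref{eq:stable} give
$\beta(F-\min F)\geq\beta m^2/4-L_0n/2$ on $A_t$. By Fact \ref{fact:density},
\[
\pi(A_t)\leq\exp\big(-\beta m^2/4+O(n)\big).
\]
Now \eqref{eq:test-set} yields $R_2(\pi^\tau)\geq m^2n^3/8-O(m^2n^2)>n$, since $n$
is large. Consequently $R_2(\pi^\tau)\leq n$ forces $\Prob(\tau>t_0)\geq1/2$.
Finally, $t_0\geq c\kappa^2n$ by the choice of $m$.
\end{proof}

\section{Discussion}

The pointwise estimate in Theorem \ref{thm:main}(b) can be made to cover almost
all of the target at little cost. Fact \ref{fact:density} and strong convexity
give $\pi(e^{(f-\min f)/2})\leq(2\kappa)^{n/2}$. By Markov's inequality,
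$\pi(S_M)\geq1-\eps$ once
\[
\log M\geq\tfrac32n\log(2\kappa)+2\log(1/\eps).
\]
Take this value of $M$, start at the mode, run until time $\tau$, and restart if
the output falls outside $S_M$. The accepted point has density at most
$(1+\eps)(1-\eps)^{-2}\pi$ almost everywhere. The Gibbs sampler therefore produces
a $(1+O(\eps))$-warm start from a single point, using
$O(\kappa^2n\log^3n\,\log\frac{n\log(2\kappa)}{\eps})$ updates in expectation.

Lemma \ref{lem:cold} also removes the warm start from other bounds. From any
$x\in S_M$, wait until every coordinate has been picked, which takes at most
$n(1+\log n)$ steps on average. The law is then $M$-warm, so Theorem
\ref{thm:main}(a) and the entropy contraction of \cite{alz} apply from that time
on.

Some questions remain open. We do not know the correct power of $\log n$ in
\eqref{eq:main-b}. The proof of Theorem \ref{thm:lower}(b) needs
$n\geq\kappa^3\log\kappa$ in order to store the codewords, and it uses a
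polynomially large $\log M$. Some restriction of this kind is unavoidable, since
Theorem \ref{thm:main}(a) is faster when $\log M$ is much smaller than
$\kappa^2$. The optimal cost of a scan stopping time between these regimes is
unknown. It would also be interesting to find how the time scale passes from
$\kappa n$ to $\kappa^2n$ as the R\'enyi order grows from $1$ to $2$.

\end{document}
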